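# A sharp threshold for spurious minimizers in $\alpha\ell_1-\beta\ell_2$ regularization of a class of ill-posed problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regularization theory of the penalty $\alpha\|\cdot\|_1-\beta\|\cdot\|_2$ concerns global minimizers, whereas thresholding algorithms find stationary points. We ask how close $\beta$ may be to $\alpha$, at noise level $\delta$, before the two notions separate. Let the operator be injective and compact, with normalized columns tending weakly to zero. Let the solution $x^\dagger\ne0$ be sparse, the fidelity term quadratic and $\alpha\asymp\delta\to0$. The answer is governed by
$$\kappa=\frac{\delta^2}{4\|x^\dagger\|_2\sqrt{\alpha^2-\beta^2}}.$$
If $\limsup\kappa<1$, the functional has exactly one stationary point for all admissible data, and iterative soft thresholding converges to the global minimizer from every initial value. If $\liminf\kappa>k$ and the ratio of consecutive column norms tends to one, some admissible data produce $k$ local minimizers at distance at least $c/\delta$ from $x^\dagger$. For diagonal operators satisfying the same ratio condition, the largest possible number of local minimizers is exactly $\lfloor\kappa_0\rfloor+1$ when $\kappa$ has a finite non-integer limit $\kappa_0$. For diagonal operators with power decay we also determine the threshold under white noise.

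Keywords: sparsity regularization, non-convex, stationary points, parameter choice, soft threshold algorithm

## 1. Introduction

We consider a linear ill-posed equation
$$Ax=y,\tag{1.1}$$
where $A$ is a bounded injective operator from $\ell_2$ into a real Hilbert space $Y$. The solution $x^\dagger\in\ell_1$ is nonzero, and the available data satisfy $\|y^\delta-y\|\le\delta$. In [1], Ding and Han proposed to approximate $x^\dagger$ by minimizing
$$\mathcal J(x)=\tfrac12\|Ax-y^\delta\|^2+\alpha\|x\|_1-\beta\|x\|_2\tag{1.2}$$
with $\eta:=\beta/\alpha\in[0,1)$. For sparse solutions satisfying a source condition and for $\alpha\asymp\delta$, they bounded the error of global minimizers by $O(\delta/(1-\eta))$. Their algorithm, however, seeks stationary points. In their experiments $\eta=1$ is the best choice for exact data, but it can be unstable for noisy data.

The penalty with $\eta=1$ goes back to [2, 3]. In [4], the case $\alpha=\beta$ is studied in $\ell_2$, with weaker conclusions because coercivity is lost. The finite-dimensional algorithms in [3, 5] are shown to approach stationary points, and in [6] global minimization is proved to be NP-hard. In [7], thresholding with truncation or continuation is shown to reach a neighbourhood of the true solution under a restricted isometry property. For other non-convex penalties, stationary points are controlled by restricted curvature or isometry conditions in [8, 9]. In infinite dimensions, convergence of critical points is investigated for general classes of regularizers in [10, 11], and rates in the Bregman distance are derived in [12]. These results do not say when (1.2) has only one stationary point. A compact operator has no restricted isometry property, and for such an operator and $\beta>0$ the functional (1.2) is non-convex in every neighbourhood of $x^\dagger$.

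Our question is the following: *how close may $\eta$ be to one, at a given noise level, before stationary points other than the global minimizer appear?* We allow $0\le\beta\le\alpha$ and put
$$\rho=\|x^\dagger\|_2,\qquad \sigma_i=\|Ae_i\|,\qquad a_i=\frac{Ae_i}{\sigma_i},\qquad \kappa=\frac{\delta^2}{4\rho\sqrt{\alpha^2-\beta^2}}\in(0,\infty],\tag{1.3}$$
where $e_i$ is the $i$th unit sequence. Suppose that $\sigma_i\to0$, $a_i\rightharpoonup0$, $x^\dagger$ is sparse and $\alpha\asymp\delta\to0$. We prove that the stationary point is unique if $\limsup\kappa<1$. If also $\sigma_{i+1}/\sigma_i\to1$, this condition is sharp for every such operator and every such solution (theorem 2.8). The transition thus occurs at
$$1-\eta=(1+o(1))\,\frac{\delta^4}{32\,\alpha^2\|x^\dagger\|_2^2}.\tag{1.4}$$
This value has order $\delta^2$, and it depends neither on the operator nor on the size of the support. We also describe the additional stationary points. Each is an accurate copy of $x^\dagger$ together with one very large component that fits the noise.

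The estimate in lemma 2.4 is in the spirit of Flemming and Gerth [13]. The reduction to finitely many coordinates is familiar from convex $\ell_1$ regularization [14]. The additional work concerns one coordinate that escapes this reduction as $\eta\to1$.

The paper is organized as follows. Section 2 describes the stationary points and establishes the threshold. Section 3 applies the results to the algorithm of [1]. Section 4 gives an exact count for diagonal operators, treats white noise, and shows that some condition on the columns is necessary.

## 2. Regularizing properties of stationary points

### 2.1. Preliminaries

We set $\mathcal J=+\infty$ outside $\ell_1$, and understand local minimizers with respect to the $\ell_2$-norm. Write
$$I=\operatorname{supp}x^\dagger,\qquad \xi=y^\delta-y,\qquad \xi_n=\langle\xi,a_n\rangle .$$
The notation $\alpha\asymp\delta$ means that $\alpha/\delta$ stays between two positive constants.

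**Definition 2.1.** A nonzero $x\in\ell_1$ is a *stationary point* if $g=A^*(y^\delta-Ax)$ satisfies
$$g_i=\operatorname{sign}(x_i)\Big(\alpha-\beta\frac{|x_i|}{\|x\|_2}\Big)\ \text{ if }x_i\ne0,\qquad |g_i|\le\alpha\ \text{ if }x_i=0.\tag{2.1}$$

This is the first order condition (3.9) of [1]. Since $A^*y\ne0$, for small $\alpha$ and $\delta$ we have
$$\|A^*y^\delta\|_\infty>2\alpha,\tag{2.2}$$
so the origin is not a critical point. Varying one coordinate at a time then shows that every local minimizer is stationary.

We use two results of [1]. A global minimizer exists if $\beta<\alpha$ [1, theorem 2.11]. For $\beta\le\alpha$, the functional $\mathcal J$ is lower semi-continuous along $\ell_1$-bounded sequences that converge weakly in $\ell_2$ [1, lemma 2.8 and remark 2.9].

For $t>0$, define
$$D_n(t)=\sigma_nt+\frac{\alpha-\beta}{\sigma_n}+\frac{\alpha\rho^2}{2\sigma_nt^2}.$$
The minimum point and minimum value of $D_n$ are
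$$t_n=\Big(\frac{\alpha\rho^2}{\sigma_n^2}\Big)^{1/3},\qquad d_n=\frac{\alpha-\beta}{\sigma_n}+\frac32(\alpha\rho^2\sigma_n)^{1/3}.\tag{2.3}$$
To see how $D_n$ arises, let $x=u+te_n$ with $u_n=0$, and put $w=t/\|x\|_2$. Then
$$1-w=\frac{\|u\|_2^2}{\|x\|_2(\|x\|_2+t)},\qquad \alpha-\beta w=(\alpha-\beta)w+\alpha(1-w).\tag{2.4}$$
Consequently, uniformly in $n$, $\alpha$ and $\beta$,
$$\sigma_n^2t+\alpha-\beta w=(1+o(1))\,\sigma_nD_n(t)\qquad\text{as }t\to\infty,\ \|u\|_2\to\rho.\tag{2.5}$$

**Lemma 2.2.** *For every $n$,*
$$d_n^2\ge4\rho\sqrt{2\alpha(\alpha-\beta)}\ge\delta^2/\kappa.\tag{2.6}$$
*Assume that $\sigma_i\to0$ and $\sigma_{i+1}/\sigma_i\to1$. Let $\alpha\to0$, $\delta^2/\alpha\to0$ and $\kappa\ge k'$ for a constant $k'>0$. Then, for each fixed $M$, there are $M$ indices with $d_n\le(1+o(1))\delta/\sqrt{k'}$.*

**Proof.** Split the second term of $d_n$ into three equal parts and apply the arithmetic-geometric mean inequality. This gives the first inequality in (2.6), with equality when $\sigma_n$ equals
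$$\sigma_*=\Big(\frac{8(\alpha-\beta)^3}{\alpha\rho^2}\Big)^{1/4}.\tag{2.7}$$
The second inequality follows from $\alpha+\beta\le2\alpha$.

Since $d_n$ decreases as $\beta$ increases, it suffices to prove the last assertion when $\kappa=k'$. In that case $\beta/\alpha\to1$, so the last two expressions in (2.6) are asymptotically equal. Also $0<\sigma_*\to0$. Let $m$ be the first index with $\sigma_m\le\sigma_*$. Then $m\to\infty$ and $\sigma_{m+j}/\sigma_*\to1$ for each fixed $j$. The indices $m,\dots,m+M-1$ have the required property. ∎

### 2.2. Structure of the stationary points

**Assumption 2.3.** *The operator $A$ is injective, $\sigma_i\to0$, and $\{a_i\}$ has no norm convergent subsequence. The solution $x^\dagger\ne0$ has finite support.*

Every compact operator satisfies $\sigma_i\to0$. The condition on $\{a_i\}$ holds if $\sup_{i\ne j}|\langle a_i,a_j\rangle|<1$. It also holds if $a_i\rightharpoonup0$, as in singular value and wavelet-vaguelette decompositions [15]. No source condition is imposed.

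**Lemma 2.4.** *Under assumption 2.3, there is a constant $C_0$ such that, for all $h\in\ell_1$ and all $n\notin I$,*
$$\sum_{i\in I}|h_i|\le\frac18\sum_{i\notin I\cup\{n\}}|h_i|+C_0\|Ah\|.$$

**Proof.** Otherwise there are $n_k\notin I$ and $h^k=v^k+z^k+s_ke_{n_k}$ such that $v^k$ is supported in $I$, $z^k$ vanishes on $I\cup\{n_k\}$, and
$$\|v^k\|_1=1,\qquad\|z^k\|_1\le8,\qquad Ah^k\to0.$$
Along a subsequence, $v^k\to v\ne0$ and $z^k\to z\in\ell_1$ componentwise. The columns with $i>N$ contribute at most $16\sup_{i>N}\sigma_i$ to $\|A(z^k-z)\|$, so $Az^k\to Az$. Hence
$$s_k\sigma_{n_k}a_{n_k}\to-A(v+z),$$
and the limit is nonzero by injectivity. Along a further subsequence, $a_{n_k}$ therefore converges in norm. By assumption 2.3 we may take $n_k=n$ constant. Then $A(v+z+se_n)=0$ for some $s$, although the restriction of $v+z+se_n$ to $I$ is $v\ne0$. This contradicts injectivity. ∎

**Lemma 2.5 (A priori estimate).** *Let assumption 2.3 hold and let $\tau>0$. There is a constant $K$ with the following property. Let $x\in\ell_1$, $\|\xi'\|\le\tau\alpha$, $r=\xi'-A(x-x^\dagger)$ and $g=A^*r$. Suppose that, for some $n\notin I$,*
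$$|g_i|\le\alpha\ \ (i\in I),\qquad g_ix_i\ge\tfrac\alpha4|x_i|\ \ (i\notin I\cup\{n\}),\qquad g_nx_n\ge0.$$
*Then*
$$\|r\|+\|x-x_ne_n-x^\dagger\|_1+\sigma_n|x_n|\le K\alpha.\tag{2.8}$$

**Proof.** Put $h=x-x^\dagger$ and $Z=\sum_{i\notin I\cup\{n\}}|x_i|$. By lemma 2.4,
$$\tau\alpha\|Ah\|-\|Ah\|^2\ge\langle r,Ah\rangle=\sum_ig_ih_i\ge\frac\alpha4Z-\alpha\sum_{i\in I}|h_i|\ge\frac\alpha8Z-C_0\alpha\|Ah\|.$$
Thus $\|Ah\|\le(\tau+C_0)\alpha$ and $Z\le2(\tau+C_0)^2\alpha$. Together with lemma 2.4, this bounds the first two terms of (2.8). The third is at most $\|Ah\|+\|A\|\,\|h-x_ne_n\|_1$. ∎

**Theorem 2.6 (Structure).** *Let assumption 2.3 hold and let $\tau>0$. There are constants $\alpha_0,c,C>0$ such that the following statements hold whenever $0<\alpha\le\alpha_0$, $0\le\beta\le\alpha$ and $\|\xi\|\le\tau\alpha$.*

*(a) The functional $\mathcal J$ has a unique global minimizer $x^*$, and $\|x^*-x^\dagger\|_1\le C\alpha$.*

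*(b) Every other stationary point has the form $x=u+te_n$, where $n\notin I$, $u_n=0$ and*
$$\|u-x^\dagger\|_1\le C\alpha,\qquad |t|\ge c/\alpha,\qquad \sigma_n|t|\le C\alpha.\tag{2.9}$$

*(c) If $1-\eta>C\alpha^2$, then $x^*$ is the only stationary point.*

We say that a point as in (b) has a *spike* at $n$.

**Proof.** Let $x$ be stationary, and choose $n\notin I$ with $|x_n|$ maximal. Every other $i\notin I$ satisfies $|x_i|\le\|x\|_2/\sqrt2$. Since $1-1/\sqrt2>1/4$, condition (2.1) shows that lemma 2.5 applies with $\xi'=\xi$. Define the finite set
$$F=I\cup\{i:K\sigma_i\ge1/4\}.$$

*Case 1: $\operatorname{supp}x\subset F$.* There is $\gamma>0$ with $\|Av\|\ge\gamma\|v\|_2$ on $\mathbb R^F$. Since $\|A(x-x^\dagger)\|\le(K+\tau)\alpha$, we obtain $\|x-x^\dagger\|_1=O(\alpha)$. On the ball $\{v\in\mathbb R^F:\|v-x^\dagger\|_2\le\rho/2\}$, the Hessian of $\frac12\|Av-y^\delta\|^2-\beta\|v\|_2$ is bounded below by $\gamma^2-2\alpha/\rho$. For small $\alpha$, the functional $\mathcal J$ is therefore strictly convex on this ball. Hence at most one stationary point belongs to case 1.

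*Case 2: $x_i\ne0$ for some $i\notin F$.* Then $|g_i|\le\sigma_i\|r\|<\alpha/4$. By (2.1), $\beta>3\alpha/4$ and $|x_i|>\frac34\|x\|_2$, so $i=n$. Write $x=u+te_n$ and $w=|t|/\|x\|_2$. For small $\alpha$ we have $|t|>\|u\|_2\ge\rho/2$. Now (2.8) and (2.4) give
$$K^2\alpha^2\ge\sigma_n|t|\,\|r\|\ge g_nt=|t|(\alpha-\beta w)\ge\max\Big\{\frac{\alpha\rho^2}{16|t|},\ (\alpha-\beta)|t|\Big\}.$$
This proves (2.9) and shows that $\alpha-\beta=O(\alpha^3)$. Moreover,
$$\mathcal J(x)\ge\alpha\|u\|_1-\frac{\alpha\|u\|_2^2}{2|t|}\ge\alpha\|x^\dagger\|_1-O(\alpha^2),$$
whereas $\mathcal J(x^\dagger)\le\alpha\|x^\dagger\|_1-\frac34\alpha\rho+\frac12\tau^2\alpha^2$. So $x$ is not a global minimizer when $\alpha$ is small.

It remains to show that a global minimizer exists. For $\beta<\alpha$ this is known. As $\beta\uparrow\alpha$, the minimizers belong to case 1 and lie in a compact subset of $\mathbb R^F$. Passing to the limit in the minimizing inequality shows that any cluster point is a global minimizer for $\beta=\alpha$. ∎

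### 2.3. The threshold

We next determine, for given data, which columns carry a spike.

**Theorem 2.7 (Spike criterion).** *Let assumption 2.3 hold, suppose $a_i\rightharpoonup0$, and let $\tau,\varepsilon>0$. For all sufficiently small $\alpha$, all $0\le\beta\le\alpha$, all $\|\xi\|\le\tau\alpha$ and all $n$, the following statements hold.*

*(a) If a stationary point has a spike at $n$, then $|\xi_n|\ge d_n-\varepsilon\alpha$.*

*(b) If $|\xi_n|\ge d_n+\varepsilon\alpha$, then some local minimizer has a spike at $n$.*

**Proof.** Since $\sigma_i\to0$ and $a_n\rightharpoonup0$,
$$\|A^*a_n\|_\infty=\sup_i\sigma_i|\langle a_i,a_n\rangle|\to0\qquad(n\to\infty).$$
Let $x=u+te_n$, with $u_n=0$ and $t>0$, satisfy (2.9) for some fixed constants. Then $\sigma_n=O(\alpha^2)$, which forces $n\to\infty$ as $\alpha\to0$. Hence $\langle A(u-x^\dagger),a_n\rangle=o(\alpha)$. By (2.5), uniformly over such points,
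$$\begin{aligned}\frac1{\sigma_n}\frac{\partial}{\partial t}\mathcal J(u+te_n)&=\sigma_nt+\frac{\alpha-\beta w}{\sigma_n}-\xi_n+\langle A(u-x^\dagger),a_n\rangle\\&=(1+o(1))D_n(t)-\xi_n+o(\alpha).\end{aligned}\tag{2.10}$$
Changing the sign of the $n$th coordinate does not affect any of the constants. We may thus assume $t>0$ in (a) and $\xi_n>0$ in (b).

(a) At a stationary point (2.10) vanishes. It follows that $D_n(t)=O(\alpha)$ and $\xi_n=D_n(t)+o(\alpha)\ge d_n-o(\alpha)$.

(b) The hypothesis gives $\sigma_nt_n\le d_n\le\tau\alpha$. From (2.3),
$$t_n=\frac{\alpha\rho^2}{(\sigma_nt_n)^2}\ge\frac{\rho^2}{\tau^2\alpha},\qquad\sigma_n=O(\alpha^2),\qquad(\alpha-\beta)t_n\le\tau^2\alpha^2.\tag{2.11}$$
In particular, $n\notin I$ for small $\alpha$. Consider the weakly closed sets
$$H=\{x:x_n\ge t_n\},\qquad S=\{x:t_n\le x_n\le t_n+1\}.$$
We first show that $\mathcal J$ attains its minimum on each. With $B=\|x^\dagger\|_1+1$ and $\alpha$ small,
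$$\mathcal J(x^\dagger+t_ne_n)\le\alpha\|x^\dagger\|_1+3\tau^2\alpha^2\le\alpha B.$$
Let $x\in H$ satisfy $\mathcal J(x)\le\alpha B$. The inequality $\|x\|_2\le\frac12(\|x\|_1+\|x\|_\infty)$ gives
$$\|x\|_1-\|x\|_\infty\le2B<t_n.$$
Thus $x_n$ is the largest component in modulus, and the remaining components have $\ell_1$-norm at most $2B$. The fidelity term then bounds $x_n$, because $\sigma_n>0$. This sublevel set is therefore bounded in $\ell_1$, and both minima exist by weak lower semi-continuity.

Let $x=u+te_n$ minimize $\mathcal J$ on $S$. It satisfies (2.1) for every $i\ne n$, and $|u_i|\le\|x\|_2/\sqrt2$. Apply lemma 2.5 to $u$ with $\xi'=\xi-tAe_n$. The residual is $y^\delta-Ax$, and $\|\xi'\|\le3\tau\alpha$. We obtain $\|u-x^\dagger\|_1=O(\alpha)$, so (2.10) applies. Since $D_n(t)\le d_n+\sigma_n$, its right-hand side is at most $-\varepsilon\alpha+o(\alpha)<0$. Increasing $t$ slightly lowers $\mathcal J$ without leaving $H$. Therefore
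$$\min_H\mathcal J<\min_S\mathcal J\le\alpha B.\tag{2.12}$$
A minimizer on $H$ consequently has $x_n>t_n+1$, and so it is a local minimizer of $\mathcal J$. By (2.11) and theorem 2.6 it has a spike at $n$. ∎

**Theorem 2.8 (Sharp threshold).** *Let $A$ be injective with $\sigma_i\to0$ and $a_i\rightharpoonup0$, and let $x^\dagger\ne0$ be sparse. Choose $\alpha=\alpha(\delta)\asymp\delta$ and $0\le\beta(\delta)\le\alpha(\delta)$.*

*(a) If $\limsup_{\delta\to0}\kappa<1$, then for all small $\delta$ and all $\|y^\delta-y\|\le\delta$, the global minimizer is the only stationary point of $\mathcal J$.*

*(b) Suppose also that $\sigma_{i+1}/\sigma_i\to1$. If $\liminf_{\delta\to0}\kappa>k$ for an integer $k\ge1$, then for every small $\delta$ there are data with $\|y^\delta-y\|=\delta$ for which $\mathcal J$ has at least $k$ non-global local minimizers. Their $\ell_2$-distance from $x^\dagger$ is at least $c/\delta$, with $c>0$ independent of $\delta$.*

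**Proof.** (a) By (2.6) there is $\theta>0$ such that $d_n\ge(1+\theta)\delta$ for all $n$ and all small $\delta$. Since $|\xi_n|\le\delta$, theorem 2.7(a) with $\varepsilon\alpha<\theta\delta$ excludes all spikes. Now apply theorem 2.6.

(b) Fix $k<k'<\liminf\kappa$, and choose $\theta>0$ so small that
$$\frac{1-2k\theta}{\sqrt k}>\frac1{\sqrt{k'}}.$$
Fix an integer $m\ge\max\{k,1+1/\theta\}$, and partition $[-1,1]$ into finitely many intervals of length at most $\theta$. By Ramsey's theorem there is $M$ such that any $M$ unit vectors include $m$ whose pairwise inner products lie in one of these intervals.

Apply this to the vectors $a_n$ at the $M$ indices given by lemma 2.2. We obtain $m$ of them with pairwise inner products in $[b-\theta,b]$ for some $b$. The squared norm of their sum is nonnegative, so $b\ge-1/(m-1)\ge-\theta$. The inner products thus lie in $[b_+-2\theta,b_+]$, where $b_+=\max\{b,0\}$.

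Let $v$ be the sum of $k$ of these vectors, and put $q=1+(k-1)b_+\ge1$. Then $\|v\|^2\le kq$, and $\langle v,a_n\rangle\ge q-2k\theta$ for each of the $k$ indices. With $\xi=\delta v/\|v\|$, these indices satisfy
$$\xi_n\ge\frac{1-2k\theta}{\sqrt k}\,\delta,\qquad d_n\le\frac{1+o(1)}{\sqrt{k'}}\,\delta.$$
Theorem 2.7(b) provides a local minimizer with a spike at each of them. These minimizers are distinct, and (2.9) gives the distance bound. ∎

**Remark 2.9.** Without the ratio condition on $\sigma_i$, the threshold is $\delta_*=\inf_nd_n$. Indeed, theorem 2.7 gives uniqueness if $\limsup\delta/\delta_*<1$. If $\liminf\delta/\delta_*>1$, it gives a spurious local minimizer for $\xi=\delta a_n$ with a suitable $n$. By (2.8), spurious points have residual $O(\delta)$, just as the global minimizer does.

## 3. Computational consequences

Fix $\lambda>0$ and let $\mathbb S_\theta$ denote componentwise soft thresholding at level $\theta$. For $x^j\ne0$, the ST-$(\alpha\ell_1-\beta\ell_2)$ algorithm of [1] computes
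$$z^j=\mathbb S_{\alpha/\lambda}\Big(x^j+\frac1\lambda\Big[A^*(y^\delta-Ax^j)+\frac{\beta x^j}{\|x^j\|_2}\Big]\Big),\qquad x^{j+1}=x^j+s_j(z^j-x^j),\tag{3.1}$$
where $s_j\in[0,1]$ minimizes $\mathcal J$ on the segment. If $x^j=0$, then $x^{j+1}$ is a minimizer of (1.2) with $\beta=0$. Since $\ell_1$-balls are not compact in $\ell_2$, we prove compactness of the iterates directly.

**Theorem 3.1 (Convergence and trapping).** *The following statements hold for sufficiently small $\delta$.*

*(a) In the setting of theorem 2.8(a), the iterates converge in $\ell_2$ to the global minimizer $x^*$ for every $x^0\in\ell_1$.*

*(b) For the data constructed in theorem 2.8(b), there is a nonempty open set of initial values in $\ell_1$ for which $\|x^j-x^\dagger\|_2\ge c/\delta$ for all $j$.*

**Proof.** For $x^j\ne0$, write $h^j=z^j-x^j$, $r^j=y^\delta-Ax^j$ and $v^j=x^j/\|x^j\|_2$. The definition of $z^j$ means that
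$$A^*r^j+\beta v^j-\lambda h^j\in\alpha\,\partial\|z^j\|_1.\tag{3.2}$$
Hence $\alpha(\|z^j\|_1-\|x^j\|_1)\le\langle A^*r^j+\beta v^j,h^j\rangle-\lambda\|h^j\|_2^2$. Convexity of the two norms gives, for $0\le s\le1$,
$$\mathcal J(x^j+sh^j)\le\mathcal J(x^j)-\big(s\lambda-\tfrac12s^2\|A\|^2\big)\|h^j\|_2^2.$$
Each such step thus lowers $\mathcal J$ by at least a fixed multiple of $\|h^j\|_2^2$. By (2.2), a step from the origin lowers $\mathcal J$ strictly, so it occurs at most once. Since $\mathcal J\ge0$, we have $h^j\to0$, and $\{r^j\}$ is bounded.

(a) Here $\beta<\alpha$, so $\{x^j\}$ is bounded. If $z^j_i\ne0$, then (3.2) yields
$$\alpha-\beta\le\sigma_i\|r^j\|+\lambda\|h^j\|_2.$$
For large $j$, the vectors $z^j$ are therefore supported in one finite set. It follows that $\{x^j\}$ is relatively compact in $\ell_2$. By (3.2) and (2.2), no cluster point is zero. Passing to the limit in (3.2) shows that each cluster point is stationary, and hence equals $x^*$.

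(b) Take one of the spike indices $n$ and use the notation of (2.12). The set
$$U=\{x\in\ell_1:x_n>t_n,\ \mathcal J(x)<\min_S\mathcal J\}$$
is nonempty and open in $\ell_1$. It does not meet $S$, so $x_n>t_n+1$ on $U$. If $x^j\in U$ and $\delta$ is small, then
$$|h^j_n|\le\lambda^{-1}\big(2\alpha+\sigma_n\sqrt{2\alpha B}\big)<1.$$
Since $\mathcal J$ does not increase, $x^{j+1}\in U$. The assertion follows from (2.11). ∎

## 4. Examples

### 4.1. Diagonal operators

Let $\{a_i\}$ be orthonormal. In this case we need neither sparsity of $x^\dagger$ nor $\alpha\asymp\delta$. Up to an additive constant,
$$\mathcal J(x)=\sum_i\big(\tfrac12\sigma_i^2x_i^2-b_ix_i\big)+\alpha\|x\|_1-\beta\|x\|_2,\qquad b_i=\sigma_i^2x_i^\dagger+\sigma_i\xi_i.\tag{4.1}$$
This formula defines $\mathcal J$ on $\ell_1$ whenever $\{\sigma_i\xi_i\}$ is bounded, and (2.1) is then read with $g_i=b_i-\sigma_i^2x_i$. We consider sequences of problems for which
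$$\alpha\to0,\qquad E_\theta:=\frac1\alpha\sum_{i:\ \sigma_i|\xi_i|\ge\theta\alpha}\xi_i^2\to0\quad\text{for every }\theta>0.\tag{4.2}$$

**Proposition 4.1.** *Let $x^\dagger\in\ell_1\setminus\{0\}$, $0\le\beta\le\alpha$ and $0<\varepsilon<1$, and assume (4.2). Eventually, the stationary points of (4.1) consist of one local minimizer $x^*$, which tends to $x^\dagger$ in $\ell_1$, and of spike points $u+te_n$, for which $\|u-x^\dagger\|_1\to0$ and $|t|\to\infty$ uniformly. Moreover:*

*(a) Each index $n$ carries at most two spike points, and at most one of them is a local minimizer.*

*(b) It carries none if $|\xi_n|\le(1-\varepsilon)d_n$.*

*(c) It carries two, exactly one of them a local minimizer, if $|\xi_n|\ge(1+\varepsilon)d_n$.*

**Proof.** *Step 1: the well-determined coordinates.* Let $G=\{i:|b_i|\ge\alpha/4\}$. If $i\in G$ and $\sigma_i|\xi_i|<\alpha/8$, then $\sigma_i^2|x_i^\dagger|\ge\alpha/8$. Splitting $G$ accordingly and using dominated convergence, we get
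$$\mu:=\sum_{i\in G}\frac{\alpha+\sigma_i|\xi_i|}{\sigma_i^2}\le72E_{1/8}+\frac98\sum_i\min\Big\{\frac\alpha{\sigma_i^2},8|x_i^\dagger|\Big\}\to0.$$
In particular, $G$ is finite. Condition (4.2) implies $\xi_i\to0$ for each fixed $i$. Each $i\in I$ therefore eventually satisfies $|b_i|>2\alpha$, and $\sum_{i\notin G}|x_i^\dagger|\to0$.

It follows that every $u\in\mathbb R^G$ with $|b_i-\sigma_i^2u_i|\le\alpha$ on $G$ satisfies
$$\|u-x^\dagger\|_1\le\mu+\sum_{i\notin G}|x_i^\dagger|\to0.\tag{4.3}$$
This applies to the restriction to $G$ of any stationary point. Hence all stationary points eventually have $\ell_2$-norm greater than $\rho/2$.

For $0\le z\le2/\rho$, define
$$u_i(z)=\frac{\mathbb S_\alpha(b_i)}{\sigma_i^2-\beta z}\quad(i\in G),\qquad Q(z)=z^2\|u(z)\|_2^2.$$
The conditions (2.1) on $G$ say precisely that $x|_G=u(1/\|x\|_2)$. Since $u(0)$ satisfies (4.3) and $u_i(z)=(1+O(\mu))u_i(0)$, we have $u(z)\to x^\dagger$ in $\ell_1$, uniformly in $z$.

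The function $Q$ is a power series with nonnegative coefficients, $Q(0)=0$ and $Q(2/\rho)\to4$. There is thus a unique $z_0$ with $Q(z_0)=1$, and $x^*=u(z_0)$ is the only stationary point supported in $G$.

*Step 2: a scalar equation.* Suppose a stationary point has $t=|x_n|>0$ for some $n\notin G$, and put $w=t/\|x\|_2$. By (2.1), $x_n$ has the sign of $b_n$ and
$$\sigma_n^2t+\alpha-\beta w=|b_n|<\alpha/4.\tag{4.4}$$
So $\beta>0$ and $w>3/4$. There is only one such $n$, and $t>\|x|_G\|_2>\rho/2$.

With $z=1/\|x\|_2\in(0,z_0)$, we have $w=\sqrt{1-Q(z)}$ and $t=w/z$. As $z$ runs through $(0,z_0)$, the value of $t$ decreases from $\infty$ to $0$, and
$$\frac{dt}{dw}=\frac1z+\frac{2w^2}{z^2Q'(z)}$$
is positive and strictly decreasing. Hence $w$ is a strictly concave function of $t$.

The spike points at $n$ thus correspond exactly to the roots of $\psi_n(t)=|b_n|$, where $\psi_n(t)=\sigma_n^2t+\alpha-\beta w(t)$ is strictly convex. There are at most two. Since $\psi_n(0+)=\alpha>|b_n|$ and $\psi_n(\infty)=\infty$, there are exactly two if $\min\psi_n<|b_n|$.

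*Step 3: local minimality.* If $v$ vanishes on $G\cup\operatorname{supp}x$ and $\|v\|_2\le\|x\|_2$, then
$$\mathcal J(x+v)-\mathcal J(x)\ge\frac{3\alpha}4\|v\|_1-\frac{\beta\|v\|_2^2}{2\|x\|_2}\ge\frac\alpha4\|v\|_1.$$
It therefore suffices to test local minimality in $\mathbb R^G$ or $\mathbb R^{G\cup\{n\}}$. Since $\min_G\sigma_i^2>2\beta/\rho$, the functional is strictly convex near $x^*$ in $\mathbb R^G$, so $x^*$ is a local minimizer.

For the same reason, $u\mapsto\mathcal J(u+\operatorname{sign}(b_n)te_n)$ is strictly convex on $\mathbb R^G$ for $t>\rho/2$. Its minimizer is $u(z(t))$, and its minimum value has derivative $\psi_n(t)-|b_n|$ with respect to $t$. A root thus gives a local minimizer exactly when it is the larger of two distinct roots. This proves (a).

*Step 4: the criterion.* Since $\sup_{n\notin G}|x_n^\dagger|\to0$, equation (4.4) eventually gives
$$\sigma_n|\xi_n|\ge\sigma_n^2\rho/4+\alpha(1-w).$$
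If spike heights stayed bounded along a subsequence, we would have $1-w\ge\theta$ for some $\theta>0$. Then $\sigma_n|\xi_n|\ge\theta\alpha$ and $\xi_n^2\ge\theta\rho\alpha$, contrary to (4.2). Hence $t\to\infty$ uniformly. Now (2.5) and (4.4) give $|\xi_n|=(1+o(1))D_n(t)$, which proves (b).

Under the hypothesis of (c), $|\xi_n|\ge\sigma_nt_n$. Thus
$$\sigma_n|\xi_n|\ge\alpha\rho^2/t_n^2,\qquad \xi_n^2\ge\alpha\rho^2/t_n.$$
By (4.2), $t_n\to\infty$ uniformly over these indices. Equivalently, $\alpha/\sigma_n^2\to\infty$, so $n\notin G$. Finally,
$$\psi_n(t_n)=(1+o(1))\sigma_nd_n<(1+\varepsilon-o(1))\sigma_nd_n\le|b_n|.$$
Steps 2 and 3 complete the proof. ∎

**Theorem 4.2 (Exact count).** *Let $\{a_i\}$ be orthonormal, $\sigma_i\to0$, $\sigma_{i+1}/\sigma_i\to1$ and $x^\dagger\in\ell_1\setminus\{0\}$. Suppose that, as $\delta\to0$,*
$$\alpha\to0,\qquad\delta^2/\alpha\to0,\qquad\kappa\to\kappa_0\in[0,\infty)\setminus\{1,2,\dots\}.$$
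*Then, for small $\delta$, the largest number of local minimizers over all data with $\|y^\delta-y\|\le\delta$ is $\lfloor\kappa_0\rfloor+1$. The largest number of stationary points is $2\lfloor\kappa_0\rfloor+1$.*

**Proof.** Put $k=\lfloor\kappa_0\rfloor$. Condition (4.2) holds for every sequence of admissible data, so proposition 4.1 applies uniformly. By (2.6), an index carrying a spike satisfies $\xi_n^2\ge(1-\varepsilon)^2\delta^2/\kappa$. By Bessel's inequality there are at most $\kappa/(1-\varepsilon)^2$ such indices, and this is less than $k+1$ for small $\varepsilon$ and $\delta$. This gives both upper bounds and settles $k=0$.

If $k\ge1$, take $k$ indices from lemma 2.2 with $k<k'<\kappa_0$. Set $\xi_n=\delta/\sqrt k$ at these indices and $\xi_n=0$ elsewhere. Proposition 4.1(c) shows that both bounds are attained. ∎

### 4.2. White noise

Spurious minimizers also occur for random data, with an additional logarithm in the threshold.

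**Theorem 4.3 (White noise threshold).** *In (4.1), let $x^\dagger\in\ell_1\setminus\{0\}$, $\sigma_i=i^{-p}$ with $p>0$, and $\xi_i=\nu\zeta_i$ with independent standard Gaussian variables $\zeta_i$. Suppose that $\alpha\asymp\nu\to0$ and*
$$\frac{\rho\sqrt{\alpha^2-\beta^2}}{\nu^2\log(1/\nu)}\to L\in(0,\infty).$$
*If $L>1/p$, the stationary point is unique with probability tending to one. If $L<1/p$, the number of local minimizers is $\nu^{-2(1/p-L)+o(1)}$, where $o(1)\to0$ in probability.*

**Proof.** Almost surely $\sigma_i\zeta_i\to0$. The sum defining $E_\theta$ is then confined to a finite set independent of $\nu$, so (4.2) holds. By proposition 4.1, it suffices to estimate
$$N_\theta=\#\{n:\nu|\zeta_n|\ge\theta d_n\}$$
for fixed $\theta$ close to one.

Put $\Lambda=\log(1/\nu)$. We have $\alpha-\beta\asymp\nu^3\Lambda^2$, and (2.7) gives $\sigma_*\asymp\nu^2\Lambda^{3/2}$. By (2.6), $d_n^2\ge(4L+o(1))\nu^2\Lambda$ for all $n$. Asymptotic equality holds when $1\le n\sigma_*^{1/p}\le1+1/\Lambda$, a range containing $\nu^{-2/p+o(1)}$ indices.

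For $n>\nu^{-2/p}$, the first term of $d_n$ gives $d_n/\nu\ge c\Lambda^2\nu^2n^p$. These indices contribute less than any power of $\nu$ to $\mathbb EN_\theta$. Since $\mathbb P(|\zeta_n|\ge s)=\exp(-(1+o(1))s^2/2)$ as $s\to\infty$, we conclude that
$$\mathbb EN_\theta=\nu^{-2/p+2\theta^2L+o(1)}.$$
Independence gives $\operatorname{Var}N_\theta\le\mathbb EN_\theta$. Apply Markov's inequality for $\theta<1$ and Chebyshev's inequality for $\theta>1$, and then let $\theta\to1$. ∎

### 4.3. Nearly parallel columns

The condition on $\{a_i\}$ in assumption 2.3 cannot be omitted. Let any parameter sequences with $\alpha_i\to0$ and $\eta_i=\beta_i/\alpha_i\to1$, $\eta_i\le1$, be given. After passing to a subsequence indexed by $i\ge2$, we may assume $\alpha_i\le1$ and $1-\eta_i\le2^{-i-1}$. For an orthonormal system $\{f_i\}$, define
$$Ae_1=f_1,\qquad Ae_i=2^{-i}\big(f_1+\sqrt{\alpha_i/2}\,f_i\big)\quad(i\ge2).$$
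This operator is compact and injective, but $a_i\to f_1$. Take $x^\dagger=e_1$ and exact data, and put
$$x=2^is\,e_i,\qquad s=\frac{1-2^i(\alpha_i-\beta_i)}{1+\alpha_i/2}\in[1/3,1).$$
Then $g_i=\alpha_i-\beta_i$, and $|g_j|\le1-s\le\alpha_i$ for $j\ne i$. Thus $x$ is stationary for $(\alpha_i,\beta_i)$, and $\|x\|_2\ge2^i/3$. No parameter rule with $\eta\to1$, however slowly, excludes spurious stationary points for all compact injective operators.

## 5. Conclusion

For injective operators with $\sigma_i\to0$ and $a_i\rightharpoonup0$, sparse nonzero solutions and $\alpha\asymp\delta$, the functional (1.2) eventually has a single stationary point if $\limsup\kappa<1$. The algorithm of [1] then computes the global minimizer from any initial value. The constant is sharp when $\sigma_{i+1}/\sigma_i\to1$. Under the weaker assumption 2.3, any rule with $\alpha\asymp\delta$ and $(1-\eta)/\delta^2\to\infty$ still gives uniqueness, and requires no knowledge of $x^\dagger$. These results are asymptotic and concern the quadratic fidelity term. They locate the range of $\eta$ that is free of spurious stationary points, but do not identify the value of $\eta$ with the smallest reconstruction error.
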